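# Additive Graphical Channels on Arbitrary Hypergraphs: Statistical Limits and Efficient Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical channel model, the labels on each hyperedge of a hypergraph are sent through a noisy channel, and the goal is to recover every label. We study exact recovery when the hypergraph is arbitrary. The labels are binary, and the noise is additive with a fixed, positive, permutation-invariant law. This class includes noisy planted constraint satisfaction problems and multi-linked measurements.

On the statistical side, we determine exactly which of these channels have a threshold given by the Bhattacharyya union bound on every hypergraph. They are all the channels except the parity channels of arity at least three.

On the algorithmic side, suppose that the noise has a nonzero Fourier coefficient of degree one or two. We give a randomized polynomial-time algorithm which succeeds on every hypergraph at any fixed relative distance from the statistical threshold. No expansion, regularity or randomness of the hypergraph is assumed. The exponent of the running time depends on the channel and on that distance.

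## 1 Introduction

Many recovery problems ask for hidden vertex labels, given independent noisy measurements of small groups of vertices. Graphical channels [2] describe such a problem by a hypergraph and a kernel. Kim [15] formulated two questions about them.

- Is the threshold for exact recovery determined by a notion of capacity of the channel?
- Do semidefinite methods, which reach the threshold for pairwise measurements, also work for higher-order measurements?

His answers concern the complete hypergraph. There, under regularity assumptions, the threshold is decided by the recovery of one vertex given all the others ("local-to-global amplification"). In two models, truncating the likelihood to degree two and relaxing it is optimal up to a constant factor.

We answer both questions on arbitrary hypergraphs for symmetric additive channels. Single vertices have to be replaced by a sum over all cuts, and this sum gives the sharp threshold unless the channel measures only a parity. If the degree-two truncation is nontrivial, an algorithm built on it reaches that threshold.

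### 1.1 Previous work: An overview

For pairwise measurements, Abbe, Bandeira, Bracher and Singer [1] gave sufficient conditions on general graphs in terms of the Cheeger constant and the spectral gap. Chen, Suh and Goldsmith [6] gave necessary and sufficient conditions which match up to constants on homogeneous graphs. Sharp efficient results are known for special graphs, such as Erdős–Rényi graphs [12] and rings, lines and grids [5].

For higher-order measurements, sharp thresholds are known on complete and uniformly sampled hypergraphs [3, 15], and for multi-linked samples on rings [5]. The closest work on arbitrary hypergraphs is that of Guruswami, Hsieh, Kothari and Manohar [11]. From $\tilde O(n^{k/2})$ planted constraints, they find an assignment satisfying almost all of them. Their algorithm does not aim at exact recovery, which is impossible on some hypergraphs.

### 1.2 Description of the model

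Fix $k\ge2$, a finite set $\mathcal T$ of tags, and a probability distribution $Q$ on $\mathcal Y=\{\pm1\}^k\times\mathcal T$. In all the theorems, $Q$ is fixed, everywhere positive, and *symmetric*, that is, invariant under permutations of the $k$ signs.

A hypergraph $\mathcal H=(V,E)$ is a list of $k$-tuples of vertices. Repeated tuples and repeated entries are allowed.

**Definition 1.1.** In the *additive graphical channel model*, $x\in\{\pm1\}^V$ is unknown, and for each $e\in E$ we observe
$$Y_e=(x[e]\odot b_e,\;T_e).$$
Here $\odot$ is the entrywise product, and the $(b_e,T_e)$ are independent with law $Q$.

With a single tag, this is the semirandom planted CSP model of [11]. Examples include noisy planted SAT and NAE-SAT, the multi-linked samples of [5], and noisy parities. Homogeneity measurements are included if they carry known random signs. The unsigned hypergraph block model is not additive.

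Let $\chi_S(b)=\prod_{i\in S}b_i$. The *degree set* of $Q$ is
$$D(Q)=\Big\{|S| : S\neq\emptyset,\ \sum_bQ(b,T)\chi_S(b)\ne0\text{ for some }T\Big\},$$
which we assume is nonempty. We call $Q$ *even* if all its degrees are even. We call it a *parity channel* if $k\ge3$ and $D(Q)=\{k\}$.

Exact recovery means finding $x$, up to a global sign when $Q$ is even. It is *achievable* on a sequence $\mathcal H_n$ if some estimator succeeds with probability $1-o(1)$ for uniformly random $x$.

### 1.3 Main results

For $a\in\{\pm1\}^k$ and $t>0$, define
$$w(a)=-\log\sum_{b,T}\sqrt{Q(b,T)\,Q(a\odot b,T)},\qquad \Phi_{\mathcal H}(t)=\sum_{z\ne\mathbf 1}\exp\Big(-t\sum_{e\in E}w(z[e])\Big).$$
Here $z$ ranges over $\{\pm1\}^V$, taken modulo a global sign when $Q$ is even. Let $\lambda(\mathcal H)$ be the minimum, over these $z$, of the number of hyperedges with $w(z[e])>0$.

The standard union bound shows that exact recovery is achievable if $\Phi_{\mathcal H_n}(1)\to0$. Our first result is the converse.

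**Theorem 1.2.** *Suppose that $Q$ is not a parity channel. If exact recovery is achievable on $\mathcal H_n$, then $\Phi_{\mathcal H_n}(t)\to0$ for every $t>1$. Moreover, if $\lambda(\mathcal H_n)\to\infty$ and $\liminf\Phi_{\mathcal H_n}(t)>0$ for some $t>1$, then every estimator fails with probability $1-o(1)$.*

The exception is necessary.

**Theorem 1.3.** *For every parity channel, there are $t>1$ and a sequence $\mathcal H_n$ on which exact recovery is achievable although $\Phi_{\mathcal H_n}(t)\to\infty$.*

Our main algorithmic result attains the threshold of Theorem 1.2.

**Theorem 1.4.** *Suppose that $1\in D(Q)$ or $2\in D(Q)$, and let $0<t<1$. There are constants $C,\zeta>0$, depending only on $Q$ and $t$, and a randomized algorithm with the following property. For every $\mathcal H$ of size $N=|V|+|E|\ge2$ and every $x$, it runs in time $O(N^C)$ and fails at exact recovery with probability at most*
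$$\Phi_{\mathcal H}(t)+C(\log N)^{-\zeta}.$$

Thus these channels have no statistical–computational gap on any hypergraph, in the following sense. Let $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon\,\mathrm{Unif}(\mathcal Y)$, and let $w_\varepsilon$ denote its weights.

**Corollary 1.5.** *Suppose that $1\in D(Q)$ or $2\in D(Q)$, and fix $0<\varepsilon<1$. If exact recovery is achievable on $\mathcal H_n$ with noise $Q_\varepsilon$, then it is achievable in polynomial time with noise $Q$.*

*Proof.* Concavity gives $e^{-w_\varepsilon}\ge(1-\varepsilon)e^{-w}+\varepsilon$. Hence $t'w_\varepsilon\le tw$ for some $t<1<t'$. Apply Theorem 1.2 to $Q_\varepsilon$, and then Theorem 1.4 to $Q$. ∎

The degree assumption is believed to be necessary, although we do not prove this. Without it, statistical algorithms for planted CSPs need $\tilde\Omega(n^{3/2})$ random hyperedges [8], while $O(n\log n)$ suffice statistically.

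**Example 1.6.** Let $k=3$ and let $Q$ be even, so that all nonconstant $a$ have the same weight $w$. On a cycle of length $n$, measure each triple of consecutive vertices $d$ times. Single vertices suggest the threshold $dw=\frac13\log n$.

However, split triples occur in runs of length at least two, so at most $(C\sqrt n)^\ell$ cuts split exactly $\ell$ triples. Also, order $n^2$ intervals split exactly four. The true threshold is therefore $dw=\frac12\log n$.

Section 2 fixes notation. Section 3 proves Theorems 1.2 and 1.3, and Section 4 proves Theorem 1.4.

## 2 Preliminaries

Except in Section 3.4, $Q$ is not a parity channel.

### 2.1 A normal form

We have $w(a)=0$ exactly when $\chi_S(a)=1$ for all $S$ with $|S|\in D(Q)$. If some degree is less than $k$, exchanging one element of $S$ shows that $a$ is constant. The same conclusion is immediate when $k=2$ and $D(Q)=\{2\}$.

If $Q$ is not even, add to every hyperedge a root vertex with label $+1$ and noise $+1$. Then multiply each observed sign vector by an independent uniform sign. This gives an equivalent even model with positive noise law and the same $\Phi$ and $\lambda$. Writing $k$ for the new arity, we may assume:

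**(P1)** $w(a)=0$ if and only if $a=\pm\mathbf 1$.

Under the hypothesis of Theorem 1.4, we may also assume:

**(P2)** For each $2\le i\le k$, some set $S_i$ with $i\in S_i\subseteq\{1,\dots,i\}$ has a nonzero Fourier coefficient for some tag.

If $1\in D(Q)$, put the root first and take $S_i=\{1,i\}$. Otherwise take $S_i=\{1,i\}$ for the original positions, and put the root, if there is one, last. Its set consists of the root and an odd set with a nonzero coefficient. Every $S_i$ has even size.

From now on we use only positivity, (P1) and (P2). They also hold for $Q_\varepsilon$.

### 2.2 Codewords and the maximum-likelihood estimator

A *pattern* is an element of the group $\{\pm1\}^k/\{\pm\mathbf 1\}$, which we write additively. A *word* $c$ assigns a pattern $c_e$ to each hyperedge. Its size $|c|$ is the size of its support, and its weight is $w(c)=\sum_ew(c_e)$. Thus $w_{\min}|c|\le w(c)\le w_{\max}|c|$ for positive constants $w_{\min},w_{\max}$. We write $g\subseteq c$ if $c$ agrees with $g$ on the support of $g$.

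Flipping a set $S\subseteq V$ defines the *codeword* $c_S$, supported on the hyperedges that $S$ splits. We may assume that $\mathcal H$ is connected, since otherwise $\Phi\ge1$ and recovery fails with probability at least $1/2$. Then
$$\Phi_{\mathcal H}(t)=\sum_{\text{codewords }c\ne0}e^{-tw(c)}.$$

The *clique graph* has an edge for every two positions of a hyperedge that hold different vertices. Its cut at $S$ has between $|c_S|$ and $k^2|c_S|$ edges. We write $\mathcal H[C]$ for the hypergraph on $C$ formed by the hyperedges contained in $C$.

Let
$$\xi_a(b,T)=\log\frac{Q(b,T)}{Q(a\odot b,T)},\qquad \xi(c)=\sum_e\xi_{c_e}(b_e,T_e),$$
and let $\xi_{\max}=\max|\xi_a|$. Flipping $S$ in $x$ lowers the log-likelihood by $\xi(c_S)$. Since $\mathbb Ee^{-\xi(c)/2}=e^{-w(c)}$,
$$\mathbb P(\xi(c)\le2u)\le e^{u-w(c)}.\tag{2.1}$$

If $x_ux_v$ is known, we can *contract* $v$ into $u$, multiplying the corresponding observed signs by $x_ux_v$. Constant tuples are discarded. The result is an instance of the same model, and its codewords are codewords of $\mathcal H$.

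## 3 Statistical threshold

**Informal overview.** Short codewords have few restrictions to any small set of hyperedges. If $\Phi$ is not small, this yields a distribution on codewords whose overlaps are controlled at the exact exponential rate. A truncated second moment then finds a codeword that beats the truth.

### 3.1 Counting restrictions

We use tree packings, as in Karger's counting of cuts [14].

**Lemma 3.1.** *Let $\lambda(\mathcal H)\ge\lambda\ge2k$ and $s\ge\lambda$, and let $F$ be a set of at most $s$ hyperedges. Codewords of size at most $s$ have at most $\lambda^{4k^2s/\lambda}$ different restrictions to $F$.*

*Proof.* The clique graph is $\lambda$-edge-connected. By the Nash-Williams–Tutte theorem, it has $\lfloor\lambda/2\rfloor\ge\lambda/3$ edge-disjoint spanning trees. If $|c_S|\le s$, then $S$ cuts at most $\alpha=3k^2s/\lambda$ edges of one of them.

In that tree, consider the minimal subtree containing the vertices of $F$. It consists of at most $2ks$ paths joining these vertices and the branch points. The restriction of $c_S$ is determined by the set of paths that are cut an odd number of times. The number of restrictions is therefore at most
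$$\lambda\sum_{i\le\alpha}\binom{2ks}{i}\le\lambda(2eks/\alpha)^\alpha\le\lambda^{1+\alpha}.\qquad∎$$

### 3.2 Spread distributions on codewords

The next proof begins with the maximal-link argument from work on sunflowers [4].

**Lemma 3.2.** *Fix $0<\tau<\tau'$, an even integer $j\ge2$, and $0<\delta<1$. If $\lambda(\mathcal H)\ge\lambda$ and $\lambda$ is large enough, then one of the following holds.*

*(a) $\Phi_{\mathcal H}(\tau')\le\exp(-(\tau'-\tau)w_{\min}\lambda/2)$.*

*(b) There are $W\ge jw_{\min}\lambda/2$ and a distribution $\mu$ on codewords with $|w(c)-W|\le\delta W$, such that*
$$\mu\{c:g\subseteq c\}\le e^{-\tau w(g)+\delta W}\quad\text{for every word }g.$$

*Proof.* The *type* of a word records how often each nonzero pattern occurs. There are at most $(s+1)^{2^k}$ types of size $s$. If every type of weight $W_0$ has at most $e^{\tau W_0}$ codewords, summing over $s\ge\lambda$ gives (a).

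Otherwise, take a family $\mathcal F$ of more than $e^{\tau W_0}$ codewords of one type, of weight $W_0$. Choose a word $g_0$ maximizing
$$\#\{c\in\mathcal F:g_0\subseteq c\}\cdot e^{\tau w(g_0)}.$$
Comparison with the zero word shows that at least two members contain $g_0$. For such members $c$, call $c+g_0$ a *petal*. All petals have the same size $s$ and weight $W'$. An even sum of petals is a codeword, so $s\ge\lambda/2$. By maximality, a uniform petal $p$ satisfies
$$\mathbb P(g\subseteq p)\le e^{-\tau w(g)}.\tag{3.1}$$

Adding one fixed petal turns all petals into codewords of size at most $2s$. By Lemma 3.1, petals have at most $e^{\eta s}$ restrictions to any set of at most $js$ hyperedges, where $\eta\to0$ as $\lambda\to\infty$.

Let $p_1,\dots,p_j$ be independent uniform petals, and fix a small $\delta_1>0$. By (3.1), two given supports share more than $\delta_1s$ hyperedges with probability at most $e^{\eta s-\tau w_{\min}\delta_1s}$. So the event $\mathcal G$ that this happens for no pair has probability at least $1/2$.

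Let $\mu$ be the law of $c=\sum_ip_i$ given $\mathcal G$, and let $W=jW'$. On $\mathcal G$, at most $j^2\delta_1s$ hyperedges lie in more than one support. Hence $|w(c)-W|=O(j^3\delta_1s)$.

If $g\subseteq c$, then $|g|\le js$. The restrictions $g_i$ of $p_i$ to the support of $g$ satisfy $\sum_iw(g_i)\ge w(g)-w_{\max}j^2\delta_1s$. Summing (3.1) over the possible tuples $(g_i)$ gives
$$\mu\{c:g\subseteq c\}\le2\exp\big(j\eta s-\tau w(g)+\tau w_{\max}j^2\delta_1s\big).$$
Taking first $\delta_1$ small and then $\lambda$ large proves (b). ∎

### 3.3 Impossibility: Proof of Theorem 1.2

Let $\mathcal A$ be the event that $\xi(c)\ge0$ for every codeword. No estimator succeeds with probability greater than $\mathbb P(\mathcal A)$. For each nonzero pattern $a$, the variable $\xi_a$ is negative with positive probability. Thus achievability forces $\lambda=\lambda(\mathcal H_n)\to\infty$.

Given $t>1$, apply Lemma 3.2 with $\tau'=t$, $\tau=(1+t)/2$ and $j=2$. It suffices to show that (b), for a suitable $\delta$, implies $\mathbb P(\mathcal A)\le e^{-\Omega(\lambda)}$.

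**Tilting.** For a nonzero pattern $a$, let $\widetilde Q_a\propto e^{-\beta\xi_a}Q$. Put $\rho_a=\log(\widetilde Q_a/Q)$ and $I_a=\mathbb E_{\widetilde Q_a}\rho_a$.

At $\beta=1/2$, the law $\widetilde Q_a$ is invariant under $b\mapsto a\odot b$. So $\xi_a$ has mean zero under it, and $I_a=w(a)$. This mean strictly decreases in $\beta$. We can therefore fix $\beta>1/2$ and $\gamma>0$ such that, for every nonzero pattern,
$$\mathbb E_{\widetilde Q_a}\xi_a\le-3\gamma w(a),\qquad I_a\le\tau w(a).$$
Extend $\rho$ and $I$ to words by summing over the support. Set $\delta=\min\{1/3,\ \gamma^2w_{\min}/(160\xi_{\max}^2)\}$.

**Second moment.** For $c$ in the support of $\mu$, let $\mathcal E_c$ be the event that both of the following hold:

- $\xi(c)\le-\gamma W$;
- $\rho(g)\le I(g)+\delta W$ whenever $g$ is the restriction of $c$ to the support of a codeword $c'$ with $\mu(c')>0$.

By Lemma 3.1, there are $e^{o(W)}$ such $g$. The density $e^{\rho(c)}$ makes the noise on the support of $c$ independent with the tilted laws. Hoeffding's inequality shows that $\mathcal E_c$ has probability at least $1/2$ under this density. Hence
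$$X=\sum_c\mu(c)e^{\rho(c)}\mathbf 1_{\mathcal E_c}$$
has mean at least $1/2$.

For a pair $c,c'$, let $g$ be the restriction of $c'$ to the support of $c$. On $\mathcal E_{c'}$ we have $e^{\rho(g)}\le e^{I(g)+\delta W}$. The remaining factor $e^{\rho(c)+\rho(c')-\rho(g)}$ has mean one. For fixed $c$, Lemma 3.1 leaves $e^{o(W)}$ possibilities for $g$. Therefore
$$\mathbb EX^2\le\sum_c\mu(c)\sum_g e^{-\tau w(g)+\delta W}e^{I(g)+\delta W}\le e^{3\delta W},$$
and $\mathbb P(X>0)\ge e^{-3\delta W}/4$.

**Concentration.** Talagrand's inequality [17] for product measures states that $\mathbb P(\mathcal A)\,\mathbb P(d_T\ge u)\le e^{-u^2/4}$, where
$$d_T(\omega)=\sup_{\|\alpha\|_2=1}\ \min_{\omega'\in\mathcal A}\sum_{e:\,\omega_e\ne\omega'_e}|\alpha_e|.$$
If $\mathcal E_c$ holds, reaching $\mathcal A$ requires changing at least $\gamma W/(2\xi_{\max})$ coordinates in the support of $c$. This support has size at most $2W/w_{\min}$. Taking $\alpha$ uniform on it gives $d_T^2/4\ge5\delta W$. Hence $\mathbb P(\mathcal A)\le4e^{-2\delta W}=e^{-\Omega(\lambda)}$. ∎

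### 3.4 Parity channels: Proof of Theorem 1.3

A parity channel sends $\prod_ix_{e_i}$ through a symmetric binary-input channel with Bhattacharyya parameter $Z\in(0,1)$. Its cutoff rate $1-\log_2(1+Z)$ is strictly less than its capacity, and linear codes achieve capacity [9].

Choose $t>1$ and a rate $R$ below capacity with $R>1-\log_2(1+Z^t)$. Take linear codes $\mathcal C_n$ of length $n$, rate at least $R$, and vanishing error probability. The MacWilliams identity gives
$$\sum_{c\in\mathcal C_n}Z^{t|c|}\ge|\mathcal C_n|\Big(\frac{1+Z^t}2\Big)^n\to\infty.$$

We embed $\mathcal C_n$ in a hypergraph. A *heavy* hyperedge is one repeated $n$ times. Take one vertex for each message bit, and vertices $o_0,\dots,o_k$ with all their $k$-subsets heavy. Shorter tuples below are padded with distinct vertices from $o_1,\dots,o_k$.

Suppose a code coordinate is the sum of the message bits $i_1,\dots,i_s$. Put $v_0=o_0$, and add new vertices $v_1,\dots,v_s$ with heavy hyperedges $(v_{\ell-1},i_\ell,v_\ell)$. Add the hyperedge $(v_s)$ once.

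With high probability all $O(n^2)$ heavy parities are decoded correctly. Consider a flip $z$ that preserves them. Up to a global sign when $k$ is even, $z$ equals $1$ on the $o_i$ and is determined by its message bits. On the unrepeated hyperedges it produces the corresponding word of $\mathcal C_n$.

So decoding a coset of $\mathcal C_n$ recovers $x$. On the other hand, these flips contribute to $\Phi(t)$ the divergent sum above, minus one. ∎

## 4 Efficient recovery: Proof of Theorem 1.4

### 4.1 Outline

We may assume $\Phi_{\mathcal H}(t)\le1$. Let $\mathcal M$ be the event that
$$\xi(c)>2(1-t)w(c)\quad\text{for every nonzero codeword }c.$$
By (2.1), $\mathcal M$ fails with probability at most $\Phi_{\mathcal H}(t)$. Both $\mathcal M$ and the bound on $\Phi$ survive correct contractions, so it is enough to find one relative label at a time.

**Proposition 4.1.** *There is $\zeta>0$ with the following property. Suppose that $\mathcal H$ has $r$ vertices, $r$ is large, and $\Phi_{\mathcal H}(t)\le1$. A polynomial-time algorithm chooses $u\ne v$ without looking at $Y$, and then estimates $x_ux_v$, so that*
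$$\mathbb P(\mathcal M\text{ holds and the estimate is wrong})\le r^{-1-\zeta}.$$

*Proof of Theorem 1.4.* Contract pairs until at most $\lceil\log N\rceil$ vertices remain. Then maximize the likelihood by exhaustive search, which is correct on $\mathcal M$.

The sequence of hypergraphs does not depend on $Y$. So we may apply Proposition 4.1 to the correctly contracted instances, which agree with the actual ones until the first error. Summing $r^{-1-\zeta}$ over $r>\log N$ gives the bound. ∎

**Informal overview.** A semidefinite relaxation estimates most hyperedges, but not accurately enough for contraction. We look for a pair $u,v$ and a set of hyperedges that can all be estimated at once. On this set, any small error affecting $x_ux_v$ should contain an entire codeword of $\mathcal H$. The event $\mathcal M$ then lets us remove the error. Long thin regions, as in Example 1.6, obstruct the existence of such a set, so we decode them first.

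**Conventions.** Put $L=\log r$. A probability is *negligible* if it is $e^{-\Omega(\sqrt L)}$. This property survives multiplication by $L^{O(1)}$.

If some nonconstant tuple occurs at least $CL$ times, for a large constant $C$, those observations determine its pattern with error at most $r^{-2}$. So we assume that the clique graph has at most $r^{k+1}$ edges.

Every estimator first multiplies its input by a uniformly random labeling, and undoes this at the end. Its error probability is then independent of $x$, and can be computed to inverse-polynomial accuracy by *simulation* on synthetic data. All choices made by simulation are independent of $Y$. We take their total failure probability to be at most $r^{-3}$, and condition on their success.

The cuts of a graph up to a given size can be listed in polynomial time per cut [18]. Hence, when $\Phi(s)=O(1)$ for some $s\le1$, all codewords of size $O(L)$ can be listed in polynomial time.

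The next two lemmas apply to any hypergraph of size $r^{O(1)}$ and any fixed positive noise law satisfying (P1) and (P2).

### 4.2 Truncate-and-relax

We extract parities from Fourier coefficients as in [8, 11]. The relaxation is analyzed by Grothendieck's inequality, following Guédon and Vershynin [10].

**Lemma 4.2.** *Suppose that the vertices form $j$ clusters, and let $\bar v$ be the representative of the cluster of $v$. Suppose that each $x_vx_{\bar v}$ has an efficient estimator with negligible error. Then we can efficiently identify all but $O(j\sqrt L)$ hyperedges as* reliable, *meaning that $x[e]$, up to sign, has an efficient estimator with negligible error.*

*Proof.* We estimate $x_{e_1}x_{e_i}$ for $i=2,\dots,k$ in turn, discarding $O(j\sqrt L)$ hyperedges at each stage.

Let $T$ be the tag for $S_i$ in (P2). If $T_e=T$, take $\chi_{S_i}$ of the observed signs, and otherwise take a uniform sign. After a fixed sign change, this bit has mean $\beta\chi_{S_i}(x[e])$ for a constant $\beta>0$.

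Multiplying by the true earlier products and the true signs relative to the representatives gives independent *ideal bits*. They have means $\beta X_e$, where $X_e=x_{\bar e_1}x_{\bar e_i}$. The algorithm uses the estimated factors instead. Each of its bits differs from the ideal bit with negligible probability, and we need no independence of these differences.

Let $M=\lceil\sqrt L\rceil$. Let $F$ be the set of hyperedges still to be treated at this stage, and suppose $|F|\ge C_1Mj$ for a large constant $C_1$. Color $F$ uniformly at random with $M$ colors. Let $a^\ell_e$ be $M/\beta$ times the ideal bit if $e$ has color $\ell$, and zero otherwise. Let $\pi^\ell$ be the Euclidean projection of $a^\ell$ onto the convex set
$$\big\{(\Sigma_{\bar e_1\bar e_i})_{e\in F}:\ \Sigma\succeq0,\ \operatorname{diag}\Sigma=\mathbf 1\big\},$$
which contains $X$. This projection can be computed to exponentially small error, which we suppress.

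By the projection property and Grothendieck's inequality,
$$\|\pi^\ell-X\|^2\le\langle a^\ell-X,\pi^\ell-X\rangle\le4\max_{y,y'\in\{\pm1\}^j}\sum_{e\in F}(a^\ell_e-X_e)\,y_{\bar e_1}y'_{\bar e_i}.$$
The summands are independent and centered, with size and variance $O(M)$. Bernstein's inequality over the $4^j$ choices gives
$$\mathbb E\|\pi^\ell-X\|^2=O\big(\sqrt{Mj|F|}+Mj\big)\le|F|/1000.$$

Call $(e,\ell)$ *bad* if $|\pi_e^\ell-X_e|\ge1/2$. For at least half of the colorings, the expected fraction of bad pairs is at most $1/100$. Fix such a coloring. For three quarters of the $e\in F$, the expected fraction of bad colors is at most $1/25$. The vectors $\pi^\ell$ are now independent. For these $e$, Hoeffding's inequality shows that at least half of the colors are bad with probability at most $e^{-M/3}$.

Let $\hat\pi^\ell$ be computed from the actual bits. Projection is nonexpansive, so $\sum_\ell\|\hat\pi^\ell-\pi^\ell\|^2$ is at most $O(M^2)$ times the number of differing bits. By Markov's inequality, for three quarters of the $e$ it is negligibly likely that some $|\hat\pi^\ell_e-\pi^\ell_e|\ge1/2$.

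Thus, for half of $F$, the majority of the signs of $\hat\pi^\ell_e$ estimates $X_e$ with negligible error. This also estimates $x_{e_1}x_{e_i}$. We find such a coloring and such a half by simulation, remove that half from $F$, and repeat until $|F|<C_1Mj$. ∎

### 4.3 Amplification

A labeling is *correct on* $F$ if it agrees with $x$, up to sign, on each hyperedge of $F$.

**Lemma 4.3.** *Fix $0<\varepsilon<1$ and $C>0$. There is $K=K(Q,\varepsilon,C)$ with the following property. Suppose that an efficient algorithm is correct on $F$ with probability at least $1/2$ under noise $Q_\varepsilon$. Under noise $Q$, we can efficiently produce a list of labelings and select one member so that, with probability at least $1-r^{-C}$:*

*(a) some member is correct on $F$;*

*(b) the selected member is incorrect on at most $KL$ hyperedges of $F$.*

It is important that $K$ depends neither on $F$ nor on the algorithm.

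*Proof.* Make a *copy* of $Y$ by replacing each $Y_e$, with probability $\varepsilon$, by a uniform element of $\mathcal Y$. A copy has noise $Q_\varepsilon$.

The uniform law dominates $Q/|\mathcal Y|$. So copying has the same law as first resampling each noise variable from $Q$ with a constant probability $\varepsilon_1>0$, and then applying a further independent replacement. Let $\mathsf T$ be the resampling operator. Let $g\in[0,1]$ be the success probability as a function of the noise after resampling, so that $\mathbb Eg\ge1/2$.

Reverse hypercontractivity [16, Corollary 1.11] gives $\|\mathsf Tg\|_{-p}\ge\|g\|_p$ when $(1-p)/(1+p)=1-\varepsilon_1$. Hence $\mathbb E(\mathsf Tg)^{-p}\le2$. Given $Y$, one copy therefore succeeds with probability at least $r^{-K'}$, except on an event of probability at most $2r^{-pK'}$. Running the algorithm on $r^{K'+1}$ copies, for a large constant $K'$, proves (a).

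To compare two candidates, use the original observations on the hyperedges of $F$ that were replaced in both copies. The candidate with strictly larger likelihood wins.

Condition on the two copies and the two candidates. The hyperedges remain independent. Each was replaced twice with probability at least $\varepsilon^2/|\mathcal Y|^2$, and in that case its original noise still has law $Q$. Suppose one candidate is correct on $F$, and the other differs from it on $s$ hyperedges. As in (2.1), the correct one fails to win with probability at most
$$\big(1-\varepsilon^2|\mathcal Y|^{-2}(1-e^{-w_{\min}})\big)^s.$$
For large $K$, a union bound shows that every correct candidate beats every candidate at distance more than $KL$ from it. Select any candidate that beats all candidates at distance more than $KL$ from itself. It must lie within $KL$ of a correct one. ∎

### 4.4 Parts and atoms

Fix $t<t_1<t_2<1$, and fix $\varepsilon>0$ with $w_\varepsilon\ge t_2w$. Let $K_1=K(Q,\varepsilon,2)$, and set
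$$\theta=\frac{1-t_2}8,\qquad\lambda=\Big\lceil\frac{\theta L}{2kw_{\max}}\Big\rceil,\qquad K_2=\frac{3\xi_{\max}K_1}{2(1-t)w_{\min}},$$
$$f=\lceil k^2(K_1+K_2)L\rceil,\qquad B=4f+\lambda,\qquad h=\lceil4B/\lambda\rceil,$$
$$\Delta=(h+1)^2B,\qquad q=\lceil\Delta/\lambda\rceil+\lceil4f/\lambda\rceil.$$
The numbers $\lambda,f,B,\Delta$ are $\Theta(L)$, while $h$ and $q$ are bounded. Fix a constant $A\ge q+4$.

**A well-connected set.** Starting from $V$, split a set whenever its induced hypergraph has a cut of fewer than $\lambda$ hyperedges. Suppose this ends with $p$ sets $V_i$. Fewer than $\lambda p$ hyperedges lie between them. If $p\ge2$, Jensen's inequality gives
$$2\ge\sum_ie^{-tw(c_{V_i})}\ge pe^{-w_{\max}k\lambda}.$$
In either case, $k\lambda p\le r^\theta$.

Let $V^*$ be the largest set, so $|V^*|\ge r^{1-\theta}$. Call a vertex of $V^*$ *exposed* if it lies in a hyperedge not contained in $V^*$. At most $r^\theta$ vertices are exposed. Let $G$ be the clique graph of $\mathcal H[V^*]$. It is $\lambda$-edge-connected, and we write $d(S)$ for its cut function.

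**Parts.** We maintain a partition of $V^*$ into *parts*, starting from singletons. Every non-singleton part $P$ satisfies three conditions:

- $P$ has no exposed vertex;
- $d(P)\le B$;
- every cut of $G[P]$ has at least $\lambda/4$ edges.

Edges between parts are *outer*, and the others are *inner*. Let $m$ be the number of outer edges, and let $\operatorname{vol}(S)$ count their endpoints in $S$. Call $S$ *reducible* if it has no exposed vertex, $d(S)\le B$, and $\Delta\le\operatorname{vol}(S)\le L^A$. The graph $G$ has $r^{O(B/\lambda)}$ cuts of size at most $B$ [14], so a reducible set can be found efficiently if one exists.

We use the following observation twice.

$(*)$ Suppose a set function is at least $\lambda$ on all nonempty proper subsets of $V^*$. Start from a proper subset of value at most $B$, and make splits which each raise the total value by at most $\lambda/2$. Then every piece has value at most that of its parent. Moreover, the number $p$ of pieces satisfies $p\lambda\le B+p\lambda/2$, so $p\le h/2$.

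**Lemma 4.4.** *If $m>r^{2\theta}$ and a reducible set exists, we can efficiently find a partition into parts with smaller $m$. It has $O(1)$ new parts, each covered by at most $L^A$ old parts.*

*Proof.* A reducible set $S$ splits at most $h$ parts. For each such part $P$ in turn, use
$$d(S\setminus P)+d(P\setminus S)\le d(S)+d(P).$$
This lets us replace either $S$ by $S\setminus P$, or $P$ by $P\setminus S$, without increasing its boundary.

We obtain a partition with at most $h+1$ new sets, each with boundary at most $B$. Split these sets along internal cuts of fewer than $\lambda/4$ edges. By $(*)$, the result consists of valid parts, whose boundaries sum to at most $(h+1)hB/2$.

The old parts contained in $S$ have been replaced, and their boundaries summed to at least $\Delta-hB>(h+1)hB/2$. So $2m=\sum_Pd(P)$ decreases. Finally, $S$ meets at most $h+L^A/\lambda\le L^A$ old parts. ∎

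We apply Lemma 4.4 until $m\le r^{2\theta}$ or no reducible set remains.

**Atoms.** Whenever a part is created, split it further along cuts that split fewer than $\lambda/(2k)$ hyperedges of the induced hypergraph. Call the final pieces *atoms*. A singleton part is its own atom.

Let $\partial(C)$ count the positions occupied by $C$ in hyperedges of $\mathcal H[V^*]$ not contained in $C$. For a non-singleton part, $\partial(P)\le d(P)\le B$, and each split raises the total by at most $\lambda/2$. By $(*)$, such a part has at most $h$ atoms, each with at most $B$ boundary hyperedges.

### 4.5 Decoding the atoms

An atom does not use its boundary hyperedges. Nevertheless, it inherits almost the full recovery condition.

**Lemma 4.5.** *Every atom $C$ satisfies $\Phi_{\mathcal H[C]}(t_1)\le r^{-\Omega(1)}$.*

*Proof.* We may assume $|C|\ge2$. Each codeword of $\mathcal H[C]$ extends to a codeword of $\mathcal H$ with at most $B$ further hyperedges. Hence $\Phi_{\mathcal H[C]}(t)\le e^{w_{\max}B}$.

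Apply Lemma 3.2 to $\mathcal H[C]$, with connectivity $\lambda/(2k)$, $\tau'=t_1$ and $\tau=(t+t_1)/2$. For small $\delta$, alternative (b) would give
$$\Phi_{\mathcal H[C]}(t)\ge\sum_c\mu(c)e^{(\tau-t)w(c)-\delta W}\ge e^{(\tau-t)W/2}.$$
Here $W\ge jw_{\min}\lambda/(4k)$ and $B=O(\lambda)$. This is a contradiction when $j$ is a large even constant. So (a) holds. ∎

**Lemma 4.6.** *Under either noise law $Q$ or $Q_\varepsilon$, we can efficiently label every atom so that the following holds with probability at least $1-r^{-3}$. On each $\mathcal H[C]$, the labeling is at least as likely as $x$. In particular, each atom is labeled correctly up to sign, except with negligible probability.*

*Proof.* We treat the atoms in order of creation. There are $O(r^{k+1})$ of them. A new atom $C$ is covered by at most $L^{A+1}$ disjoint old atoms $C_i$. Assume that their labelings are at least as likely as $x$.

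Their combined error is a codeword $c$ of the disjoint union of the $\mathcal H[C_i]$, and $\xi(c)\le0$ for the noise law in use. By Lemma 4.5, the codewords of this union satisfy
$$\sum_ce^{-t_1w(c)}=\prod_i\big(1+\Phi_{\mathcal H[C_i]}(t_1)\big)\le2.$$
Both noise laws have weights at least $t_2w$. By (2.1), for a large constant $K_0$, every such $c$ with $\xi(c)\le0$ has $|c|\le K_0L$, except with probability $r^{-k-5}$. We list all corrections of this size. One of them makes every $C_i$ correct.

For each correction, contract the sets $C\cap C_i$ in $\mathcal H[C]$. For the right correction, this is a true instance with at most $L^{A+1}$ vertices and connectivity at least $\lambda/(2k)$.

Any contraction of this instance with $j\ge2$ vertices has $\Omega(jL)$ nonconstant hyperedges. So Lemma 4.2, with singleton clusters, supplies a reliable one. Contracting reliable hyperedges repeatedly solves the instance with negligible error, and this works for any fixed noise law satisfying our assumptions.

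Lemma 4.3(a) now gives a list containing the true labeling, except with probability $r^{-k-5}$. We output the most likely labeling of $\mathcal H[C]$ among all the lists.

Each step uses only the stored labelings of earlier atoms, so the total time is polynomial. A union bound proves the first assertion. The second follows from (2.1) and Lemma 4.5. ∎

**Lemma 4.7.** *Suppose $m>r^{2\theta}$. Under noise $Q_\varepsilon$, we can identify all but $mL^{-A-2}$ hyperedges of $\mathcal H[V^*]$ as reliable.*

*Proof.* Start with the $O(m)$ atoms as clusters. Given $j$ clusters, apply Lemma 4.2, and link two clusters when a reliable hyperedge meets both.

If the link graph is disconnected, each component has at least $\lambda$ unreliable hyperedges on its boundary. So it has at most $1+O(j/\sqrt L)$ components.

Choose a maximal set of clusters at mutual distance more than $\sqrt L$. The balls of half this radius around them are disjoint. Each ball contains $\Omega(\sqrt L)$ clusters or an entire component. Hence at most $1+O(j/\sqrt L)$ clusters are chosen.

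Merge every cluster into a nearest chosen one. Multiplying estimates along paths of length at most $\sqrt L$ keeps the errors negligible. After $O(A)$ rounds, at most $2+mL^{-A-3}$ clusters remain. A last application of Lemma 4.2 finishes the proof. ∎

### 4.6 A test set for one pair

This step is purely combinatorial. The splitting in Step 2 is in the spirit of the unbreakable sets of parameterized cut algorithms [7].

**Lemma 4.8.** *Suppose that $m>r^{2\theta}$ and no set is reducible. Let $U$ be a set of at most $mL^{-A}$ outer edges. We can efficiently find an outer edge $uv$ and an edge set $J\subseteq E(G)\setminus U$ containing it, such that:*

*(i) $J$ has $L^{O(1)}$ outer edges, and every part with an inner edge in $J$ is incident to one of them.*

*(ii) Suppose $S\subseteq V^*$ separates $u$ from $v$ and cuts at most $f$ edges of $J$. Then some component of $G[S]$ or of $G[V^*\setminus S]$ has no exposed vertex and has all its boundary edges in $J$.*

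*Proof.* **Step 1: Short flows.** We use expander decomposition, obtained by recursive Cheeger cuts [13]. From a multigraph with $m$ edges, one can efficiently delete $O(\sqrt\phi\,m\log m)$ edges so that each remaining component has conductance at least $\phi$.

Apply this with $\phi=L^{-2A-4}$ to the graph of parts, with $U$ removed. Let $U_1$ consist of $U$ and the deleted edges, so $|U_1|\le2mL^{-A}$. Let $\Gamma=G-U_1$, and let $\nu(S)$ count the endpoints in $S$ of outer edges of $\Gamma$.

A subset $S$ of a component $X$ of $\Gamma$ splits at most $d_\Gamma(S)$ parts, each with boundary at most $B$. Rounding $S$ up to a union of parts therefore gives
$$\min\{\nu(S),\nu(X\setminus S)\}\le(2B+1)\phi^{-1}d_\Gamma(S).\tag{4.1}$$

**Claim.** *If two disjoint sets $Z,Z'\subseteq X$ are joined by $f+1$ edge-disjoint paths in $\Gamma$, we can find such paths using $L^{O(1)}$ outer edges in total.*

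Augment a flow $f+1$ times, always along a residual path with the fewest outer edges. Given a flow of value at most $f$, let $R_i$ be the set reachable from $Z$ by residual paths with at most $i$ outer edges.

If $R_i$ misses $Z'$, then $d_\Gamma(R_i)\ge f+1$. So the residual capacity leaving $R_i$ is at least $d_\Gamma(R_i)/(f+1)$. Every residual edge leaving $R_i$ is outer, has capacity at most two, and ends in $R_{i+1}$. By (4.1),
$$\nu(R_{i+1}\setminus R_i)\ge\max\big\{1,\ L^{-O(1)}\min\{\nu(R_i),\nu(X\setminus R_i)\}\big\}.$$
Since $\nu(X)\le r^{O(1)}$, this can last for only $L^{O(1)}$ steps. The claim follows.

**Step 2: Cells.** This step is used only in the analysis. Start with the components of $\Gamma$ as *cells*. Split a cell whenever it has a bipartition crossed by at most $f$ edges of $\Gamma$ whose two sides both have volume at least $\Delta$.

Suppose $s$ splits occur. Let $U_2$ consist of $U_1$ and the edges cut, so $|U_2|\le2mL^{-A}+fs$.

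At least $s$ final cells have volume at least $\Delta$. None is reducible. So each has an exposed vertex, or volume more than $L^A$, or boundary more than $B$. Thus
$$s\le r^\theta+2mL^{-A}+2|U_2|/B\le4mL^{-A}+s/2.$$
It follows that $|U_2|\le10fmL^{-A}$.

**Step 3: Choosing the pair.** Call a part *small* if its boundary is less than $\Delta$. All other parts are singletons.

The *neighborhood* of an outer edge $uv$ is a set of parts. It consists of those reachable from the part of $u$ or of $v$ in at most $q$ steps, where all parts on the way, except possibly the last, are small. It has at most $2\Delta^{q+1}$ parts. Let $J_0$ consist of $uv$ and all edges with an endpoint in a small part of the neighborhood.

Call $uv$ *clean* if $J_0$ avoids $U_2$ and these small parts have no exposed vertex. A given small part lies in the neighborhoods of at most $\Delta^{q+2}$ outer edges. So the number of outer edges that are not clean is at most
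$$3\Delta^{q+2}(|U_2|+r^\theta)=O(mL^{q+3-A})<m.$$
Hence a clean edge exists. Its whole neighborhood lies in one cell.

An *anchor* is a union of at most $q$ parts of the neighborhood with volume at least $\Delta$. For a clean edge, the stopping rule of Step 2 and Menger's theorem give $f+1$ edge-disjoint paths in $\Gamma$ between any two disjoint anchors.

The algorithm tries every outer edge until it finds one for which $J_0$ avoids $U_1$, the small parts of the neighborhood have no exposed vertex, and all these paths exist. Let $J$ consist of $J_0$ and the paths given by the Claim, for all $L^{O(1)}$ pairs of disjoint anchors. Then (i) holds.

**Step 4: Proof of (ii).** The two sides of $S$ cannot both contain an anchor. Exchanging names if necessary, assume that $S$ contains no anchor and that $u\in S$.

Then every part of the neighborhood that meets $S$ is small. Fewer than $\Delta/\lambda$ of them are contained in $S$, because each has volume at least $\lambda$. At most $4f/\lambda$ of them are split by $S$, because their inner edges lie in $J$. So $S$ meets fewer than $q$ parts of the neighborhood.

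Let $S'$ be the component of $u$ in $G[S]$. A path from $u$ in $G[S]$ visits fewer than $q$ parts of the neighborhood, all of them small. Any next part it enters is therefore again in the neighborhood. Thus $S'$ lies within the small parts of the neighborhood. It has no exposed vertex, and its boundary lies in $J_0$. ∎

### 4.7 Putting it all together: Proof of Proposition 4.1

**Case 1: The merging stops with $m\le r^{2\theta}$.** There are $O(r^{2\theta})$ atoms. Take a spanning tree of the clique graph of each $\mathcal H[C]$. Together these trees have at least $r^{1-\theta}/2$ edges.

A codeword $c$ of an atom cuts at most $k^2|c|$ tree edges. By Lemma 4.5, $\sum_ck^2|c|e^{-t_2w(c)}\le1$ for each atom. So some tree edge $uv$ satisfies
$$\sum_{c\text{ separating }u,v}e^{-t_2w(c)}\le r^{4\theta-1},$$
where the sum is over codewords of its atom.

Apply Lemma 4.6 under noise $Q$. By (2.1) and the inequality $\sum a_i^{1/t_2}\le(\sum a_i)^{1/t_2}$, the error on this pair is at most
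$$r^{-3}+r^{-(1-4\theta)/t_2}=r^{-3}+r^{-(1+t_2)/(2t_2)}.$$
The exponent $(1+t_2)/(2t_2)$ exceeds one. Simulation finds a pair whose error is at most this bound plus $r^{-2}$.

**Case 2: $m>r^{2\theta}$ and no set is reducible.** Apply Lemma 4.7. Let $U$ consist of two kinds of outer edges: those arising from an unreliable hyperedge, and those at a non-singleton part that meets an unreliable hyperedge. Then $|U|\le mL^{-A}$.

Take $uv$ and $J$ from Lemma 4.8, and let $F$ be the set of hyperedges giving rise to edges of $J$. By (i), every hyperedge of $F$ is reliable. Moreover, all but $L^{O(1)}$ of them are contained in one of $L^{O(1)}$ atoms.

Under noise $Q_\varepsilon$, use Lemma 4.6 on these atoms and the reliable estimators on the remaining hyperedges. With probability at least $1/2$, all patterns on $F$ are correct, and we can then find a labeling consistent with them.

By Lemma 4.3(b), under noise $Q$ we obtain a labeling whose error word $c_0$ on $F$ has $|c_0|\le K_1L$, except with probability $r^{-2}$. Assume that this bound and $\mathcal M$ both hold.

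List all codewords $c$ of $\mathcal H$, including zero, that are supported in $F$ and have $|c|\le K_2L$. Apply the one that maximizes the likelihood on $F$, that is, minimizes $\xi(c_0+c)$. Output the resulting product of the labels of $u$ and $v$.

If a codeword supported in $F$ has $|c|>K_2L$, then $\mathcal M$ gives
$$\xi(c_0+c)-\xi(c_0)\ge\xi(c)-3\xi_{\max}|c_0|>0.$$
So the final error word $c_1$ minimizes $\xi$ over its entire coset of the group of codewords supported in $F$.

Let $S$ be the set of vertices of $V^*$ on which the final labeling differs from $x$. It cuts at most $k^2|c_1|\le f$ edges of $J$. Suppose the output is wrong. Then $S$ separates $u$ from $v$, and (ii) gives a component $S'$ of one side.

Every hyperedge that meets $S'$ lies in $V^*$, because $S'$ has no exposed vertex. Its vertices on that side form a clique in $G$, so they all belong to $S'$. Hence the nonzero codeword $c_{S'}$ of $\mathcal H$ is supported in $F$, and $c_{S'}\subseteq c_1$. By $\mathcal M$,
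$$\xi(c_1+c_{S'})=\xi(c_1)-\xi(c_{S'})<\xi(c_1),$$
which contradicts minimality. So the output is correct.

In both cases, including the failure probability of the simulations, the error on $\mathcal M$ is at most $r^{-1-\zeta}$ for some $\zeta>0$. ∎

## 5 Discussion

For fixed positive symmetric noise, additive channels fall into three classes.

1. If there is a coefficient of degree one or two, the union bound is sharp on every hypergraph, and it is attained in polynomial time.
2. If there is no such coefficient but the channel is not a parity channel, the union bound is still sharp. Efficient recovery at the threshold is believed to be impossible even on random hypergraphs.
3. Parity channels can encode every binary linear code, and the union bound is not sharp for them.

The results apply after conditioning on any sample of the hyperedges that is independent of the labels and the noise. So they also cover censored models with vanishing sampling probability.

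Three limitations remain. The exponent of the running time grows as $t$ approaches one. The proofs do not cover noise laws that vary with the size of the instance, such as Gaussian noise with vanishing signal-to-noise ratio. They also use additivity, so the unsigned hypergraph block model on an arbitrary base hypergraph is left open.

## Bibliography

[1] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering*, 2014.

[2] E. Abbe and A. Montanari. Conditional random fields, planted constraint satisfaction and entropy concentration. *RANDOM*, 2013.

[3] K. Ahn, K. Lee, and C. Suh. Community recovery in hypergraphs. *Allerton Conference*, 2016.

[4] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

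[5] Y. Chen, G. Kamath, C. Suh, and D. Tse. Community recovery in graphs with locality. *ICML*, 2016.

[6] Y. Chen, C. Suh, and A. J. Goldsmith. Information recovery from pairwise measurements. *IEEE Trans. Information Theory*, 2016.

[7] R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, and M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. *SIAM J. Computing*, 2016.

[8] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Computing*, 2018.

[9] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[10] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

[11] V. Guruswami, J.-T. Hsieh, P. K. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. *FOCS*, 2023.

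[12] B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. *IEEE Trans. Information Theory*, 2016.

[13] R. Kannan, S. Vempala, and A. Vetta. On clusterings: Good, bad and spectral. *J. ACM*, 2004.

[14] D. R. Karger. Minimum cuts in near-linear time. *J. ACM*, 2000.

[15] C. Kim. *Statistical Limits of Graphical Channel Models and a Semidefinite Programming Approach*. PhD thesis, MIT, 2018.

[16] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 2013.

[17] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[18] V. V. Vazirani and M. Yannakakis. Suboptimal cuts: Their enumeration, weight and number. *ICALP*, 1992.
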